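# Tree Neural Nets with Sign Activations Have a Strict Depth Hierarchy in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a tree network with sign activations and weight decay is a Lasso problem whose features are the outputs of single trees. Zeger and Pilanci determined this dictionary for 1-D data. From depth 3 on it depends only on the number of leaves, so further layers can be traded for width at no cost. We prove that on 2-D data this trade fails at every depth. For each $L\ge2$, $C\ge1$ and $\delta>0$, we construct planar data whose label vector is a feature of depth $L+1$ with $K$ leaves, yet has correlation at most $\delta$ with every feature of depth $L$ with at most $CK$ leaves. All weights may be arbitrary real numbers. As a result, the shallower Lasso model returns zero at a regularization level where the deeper model fits almost perfectly. A separation in weight norm also holds on every sufficiently dense sample of the unit square. In the plane, $K$ depends on $L,C,\delta$, and we give no rate. When the input dimension is allowed to equal $K$, we prove a polynomial gap at every fixed depth.

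## 1 Introduction

A neuron with sign activation transmits one bit. This makes sign networks cheap to evaluate, but it also restricts what depth can do. The first layer cuts the input space with hyperplanes, and later layers can only label the resulting cells. It is therefore unclear whether a sign network in low dimension should ever have more than a few layers.

Convex reformulations make this question precise. Training a sum of sign subnetworks with weight decay is equivalent to a Lasso problem [1, 2, 3],

$$\min_{\mathbf z}\ \tfrac12\|\mathbf A\mathbf z-\mathbf y\|_2^2+\beta\|\mathbf z\|_1. \tag{1}$$

The columns of $\mathbf A$, called *features*, are the possible outputs of one subnetwork on the data. Together they form the *dictionary*. An additional layer improves the model only if it enlarges the convex hull of the dictionary.

Zeger and Pilanci [1] computed these dictionaries for 1-D data. For subnetworks of constant width, the dictionary stops growing at depth 3. For trees it keeps growing: it consists of the sign vectors that switch at most $K$ times, where $K$ is the product of the branching numbers. However, this product is the number of leaves, and a 3-layer tree with $K$ leaves has the same dictionary. In one dimension, a deeper tree gains features only because its first layer is larger.

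This leaves open whether depth itself helps a tree in any fixed dimension. We show that it does, at every layer, as soon as the data are two-dimensional.

### 1.1 Contributions

All results concern tree networks with sign activations and unrestricted real weights. The size of a tree is its number of leaves.

1. For every $L\ge2$, on suitably constructed 2-D data, some tree of depth $L+1$ is almost uncorrelated with all trees of depth $L$ that are up to $C$ times larger. The constant $C$ is arbitrary, and the construction depends on it (Theorem 3.1).
2. On every sufficiently dense sample of the unit square, depth-$L$ networks built from such trees need at least $C$ times the weight of the deeper network to fit its labels (Corollary 3.2).
3. If the dimension equals the size $K$ of the deeper tree, the factor $C$ can be a power of $K$ whose exponent depends on $L$ (Theorem 3.4).
4. On the constructed 2-D data, the critical regularization values of consecutive depths differ by an arbitrarily large factor (Theorem 4.1).

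### 1.2 Related Work

**Sign networks.** The Lasso formulation is developed in [1, 2, 3]. The 2-D result of [1] concerns bias-free networks on a half-plane, where the angle reduces the data to one dimension. If size is ignored, two hidden layers represent every function that a sign network can represent [4]. Kong et al. [5] bound the expressivity of Heaviside networks by the width of the first layer, and note that the benefit of large depth is unknown. We answer the version of this question for trees.

**ReLU networks.** Depth separations are known in width [6, 7] and in weight norm [8]. Nakhleh and Nowak [9] prove that depth saturates in univariate variation spaces. Safran [10] recently proved an exponential hierarchy between all consecutive ReLU depths in growing dimension.

Our induction has the same outline as Safran's: make many small copies of a hard problem, and show that a competitor loses a layer on most of them. His copies are in general position, and a ReLU layer maps them all to the original problem. A sign layer cannot pass on real coordinates. Our copies must instead share lines, which the competitor can use too. We therefore have to eliminate neurons above the first layer.

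**Threshold circuits.** Depth hierarchies are known for AND/OR circuits [11] and for monotone threshold circuits [12]. Depths 2 and 3 are separated for threshold circuits with small weights [13]. For unrestricted weights, the upper and lower bounds on the number of wires needed for parity [14, 15, 16, 17] separate depths that differ by a constant factor. These results concern the Boolean cube, and the upper bounds reuse gates. We know of no earlier result, in any dimension, that separates all consecutive depths of unrestricted threshold trees by an unbounded factor in size.

**Techniques.** We eliminate threshold gates by random restriction and anti-concentration, following [15, 16, 18]. Theorem 3.4 is a short application of that method. The main new work is to carry it out in the plane, where $K$ lines realize only $O(K^2)$ sign vectors and cannot be randomized independently. For this we use weak regularity [19], the transference idea of [20, 21], the Fourier method for concentration bounds [22], and a configuration modeled on Hales–Jewett lines [23].

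## 2 Preliminaries

### 2.1 Notation and assumptions

Write $[n]=\{1,\dots,n\}$. Let $\sigma(t)=1$ for $t\ge0$ and $\sigma(t)=-1$ otherwise. The data $\mathbf X$ consist of $N$ points in $\mathbb R^d$ with labels $\mathbf y\in\{-1,1\}^N$. The *correlation* of a function $g$ with the labels is

$$\operatorname{corr}(g)=|\mathbf y^Tg(\mathbf X)|/N.$$

### 2.2 Neural net architectures

A *unit* is a tree of sign neurons. A unit of depth 2 is a single *leaf* $\sigma(\mathbf w\cdot\mathbf x+w_0)$. If $g_1,\dots,g_k$ are units of depth at most $L$, then

$$\sigma(w_0+w_1g_1+\dots+w_kg_k)$$

is a unit of depth at most $L+1$. Its leaves are those of the $g_j$, counted with repetition. A *tree network* is a sum $\sum_j\alpha_js_jg_j$ of units with output weights $\alpha_j$ and amplitudes $s_j$. As in [1], the depth counts this output layer.

A unit is *regular* if all leaves are at the same level and all neurons of a level have equally many children. Its branching numbers are its *shape*. The trees of [1] are regular. Our deep units are regular too, while our lower bounds hold for all units.

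### 2.3 Training problem

Inner weights can be scaled toward zero without changing a unit, so weight decay effectively acts only on $\alpha_j$ and $s_j$. The training problem is

$$\min\ \tfrac12\Big\|\sum_j\alpha_js_jg_j(\mathbf X)-\mathbf y\Big\|_2^2+\tfrac\beta2\sum_j(\alpha_j^2+s_j^2).$$

We place no limit on the number of units. The least penalty with $\alpha_js_j=z_j$ is $\beta|z_j|$. Training is therefore problem (1), with one column for each output vector of an allowed unit [1, 2]. We call $\|\mathbf z\|_1$ the *weight* of the network.

**Lemma 2.1** ([1]). *On ordered 1-D data and for every $L\ge3$, the units of depth at most $L$ with at most $K$ leaves produce exactly the sign vectors with at most $K$ switches.*

For regular trees, this is Theorem 3.5 of [1]. It covers irregular trees as well, because a unit can switch only where one of its leaves does.

## 3 Main Results

Our main theorem shows that the collapse in Lemma 2.1 has no planar counterpart at any depth. It rules out even an approximate collapse with a constant-factor increase in size. Proofs are given in the appendices.

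**Theorem 3.1.** *For every $L\ge2$ and $\varepsilon>0$, there are an integer $K$, a regular unit $f$ of depth $L+1$ with $K$ leaves, a finite set of points in the unit square, and $\eta>0$ with the following property. Let $\mathbf X$ be obtained by moving each point by at most $\eta$, and let $\mathbf y=f(\mathbf X)$. Then every unit $g$ of depth at most $L$ with $m$ leaves satisfies*

$$\operatorname{corr}(g)\le\varepsilon\Big(1+\frac mK\Big). \tag{2}$$

For example, a unit of depth $L$ with $K/\sqrt\varepsilon$ leaves classifies at most a fraction $\frac12(1+\varepsilon+\sqrt\varepsilon)$ of the data correctly. The theorem extends to every $d\ge2$ by placing the data in a plane. By Lemma 2.1, it is false for $d=1$ and $L\ge3$.

The points in Theorem 3.1 are specially arranged. Since they may be perturbed, however, every sufficiently dense data set contains a suitable configuration.

**Corollary 3.2.** *For every $L\ge2$ and $C\ge1$, there are a regular unit $f$ of depth $L+1$ with $K$ leaves and a number $\eta>0$ such that the following holds. Suppose every point of the unit square is within $\eta$ of a sample in $\mathbf X$. Let $F$ be a tree network of depth at most $L$ with at most $CK$ leaves per unit. If $f(\mathbf x)F(\mathbf x)\ge1$ at every sample, and in particular if $F$ interpolates $f$, then $F$ has weight at least $C$.*

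The deeper network interpolates with one unit and weight 1. The corollary applies to all sufficiently fine pixel grids. It also applies to uniform random samples, with probability tending to one as $N\to\infty$.

**Remark 3.3.** For $L\ge4$, the planar gap is at most quadratic. A unit with $K$ leaves is constant on the cells of $K$ lines, which we may shift off the data. These cells have at most $2K^2$ sides in total. Taking an AND for each positive cell and then an OR gives a unit of depth 4 with at most $2K^2$ leaves (compare [4]).

### 3.1 A polynomial gap in high dimension

When the dimension may grow, the same induction gives explicit bounds.

**Theorem 3.4.** *Fix $L\ge2$ and put $c=7^{2-L}$. For infinitely many $d$, there is a finite data set in $\mathbb Z^d$ with $O(d^4)$-bit coordinates, labeled by a regular unit of depth $L+1$ with $d$ leaves, on which every unit $g$ of depth at most $L$ with $m$ leaves satisfies*

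$$\operatorname{corr}(g)\le3^Ld^{-c}\Big(1+\frac md\Big).$$

Constant correlation thus requires $\Omega_L(d^{1+c})$ leaves. A superpolynomial gap at all depths would prove the open depth hierarchy for polynomial-size threshold circuits, since a circuit of constant depth unfolds into a tree of polynomial size.

### 3.2 Outline of the planar construction

We start from a square wave and add one layer at a time. In each round, we arrange many copies of the current data so that they share lines.

The deep unit isolates the copies on a shared line by a thin strip. It forms the strip as the AND of two half-planes, which costs one layer. Without that layer, one would form the strip as the difference of two half-planes. We prevent this by deleting half of the lines at random. The AND is simply zero where a line has lost its partner, whereas the unmatched terms of a weighted sum accumulate like a random walk. A neuron that reads the lines directly is then rarely near its threshold.

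The competitor chooses its weights after seeing the deletions. Appendix C shows that this does not help it. Until the last step, its leaves are restricted to our lines. Appendix E removes this restriction using copies at many different scales.

## 4 Solution paths of consecutive depths

The *critical value* of (1) is $\beta_c=\max_j|\mathbf A_j^T\mathbf y|$. For a 1-D square wave of period $T$, it equals $T$ for two layers and $N$ for three sufficiently wide layers [1]. In the plane, a gap of this kind occurs between any two consecutive depths.

**Theorem 4.1.** *For every $L\ge2$, $C\ge1$ and $0<\delta<1$, there are planar data with binary labels and a shape of depth $L+1$ with $K$ leaves such that:*

1. *For this shape, $\beta_c=N$, and the optimal fit is $\max\{0,1-\beta/N\}\,\mathbf y$.*
2. *For any dictionary of units of depth at most $L$ with at most $CK$ leaves, $\beta_c\le\delta N$. The only solution for $\beta\ge\delta N$ is $\mathbf z=0$, and every $\mathbf z$ has mean squared error at least $1-2\delta\|\mathbf z\|_1$.*

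At $\beta=\delta N$, the globally optimal networks therefore have mean squared error $\delta^2$ at depth $L+1$ and $1$ at depth $L$.

## 5 Conclusion

At a fixed number of leaves, the dictionaries of sign trees stop growing at depth 3 on the line. In the plane, no fixed depth suffices, even with a constant factor more leaves and an unlimited number of units.

The results are specific to trees and do not cover networks that reuse neurons. Our planar construction is very large, and the true size of the gap, between superlinear and quadratic, remains open. It is also open whether the correlation bound can hold under the uniform distribution on the square, for which we prove only the weight separation.

# Appendix

## A Hard instances

An *instance* consists of a finite set $X$, labels $y:X\to\{-1,1\}$, and *variables* $v_1,\dots,v_K:X\to\{0,1\}$. It is *planar* if $X\subset\mathbb R^2$ and each $v_i$ indicates the side above a non-vertical line that misses $X$. These lines may coincide. A small perturbation gives them distinct slopes without changing the variables.

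A *formula* is a tree of sign neurons, called *gates*, whose leaves are constants $\pm1$ or literals $\pm(2v_i-1)$. Its *cost* is its number of literal leaves. Its *height* is the largest number of gates on a path. Over a planar instance, a formula of height $h$ is a unit of depth $h+2$.

**Definition A.1.** An instance with $K$ variables is *$(h,\varepsilon)$-hard* if both of the following hold:

- Some regular formula of height $h+1$, with exactly one leaf for each variable, equals $y$.
- Every formula of height at most $h$ and cost $m$ has correlation at most $\varepsilon(1+m/K)$.

**Lemma A.2.** *For odd $K\ge3$, there is a planar $(0,\frac2{K+1})$-hard instance with $K$ variables.*

*Proof.* Give the point $(0,j)$ the label $(-1)^j$ for $0\le j\le K$, and use the lines $x_2=i-\frac12$ for $i\in[K]$. Then $y=\sigma(1+2\sum_i(-1)^iv_i)$. The labels sum to zero and their partial sums are $0$ or $1$. Hence each constant or literal has correlation at most $2/(K+1)$. ∎

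Now suppose that a second instance, with $K'$ variables, is a disjoint union of labeled copies of $X$. Suppose also that on each copy, $K$ of its variables, called *live*, reproduce $v_1,\dots,v_K$, while all others are constant.

A *bottom gate* is the sign of an affine function of the variables. Fixing the non-live variables of a copy turns it into a function on $\{0,1\}^K$. We call the gate *nontrivial* on that copy if this function depends on at least two coordinates.

**Lemma A.3.** *Assume that the first instance is $(h,\varepsilon)$-hard and that:*

1. *On every copy, each $v_i$ equals a fixed sum of $S$ bottom gates with outputs rescaled to $\{0,1\}$. These $KS$ gates have equally many leaves and together use each new variable once.*
2. *Each new variable is live in at most a fraction $\lambda K/K'$ of the copies.*
3. *Each bottom gate with at most $m$ nonzero variable weights is nontrivial on at most a fraction $\varepsilon m/K'$ of the copies.*

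*Then the second instance is $(h+1,(\lambda+1)\varepsilon)$-hard.*

*Proof.* Substitute the sums of condition 1 for the leaves of the old formula. Each sum is absorbed into the parent gate. This gives the required regular formula of height $h+2$.

Next take a formula of height at most $h+1$ and cost $m$. Its gates whose children are all leaves have disjoint sets of leaves. By condition 3, at least one of these gates is nontrivial on at most a fraction $\varepsilon m/K'$ of the copies.

On any other copy, replace each such gate by a constant or a literal. This gives a formula for the old instance of height at most $h$. Its cost is at most the number of live leaves, which averages at most $\lambda Km/K'$ over all copies. The correlation is therefore at most

$$\varepsilon m/K'+\varepsilon(1+\lambda m/K')\le(\lambda+1)\varepsilon(1+m/K').\qquad∎$$

## B Proof of Theorem 3.4

We use Erdős's inequality [24]. If $|w_1|,\dots,|w_n|\ge\tau>0$ and the $b_j$ are independent fair bits, then $\sum_jw_jb_j$ lies in a given half-open interval of length $\tau$ with probability at most $2^{-n}\binom n{\lfloor n/2\rfloor}\le(n+1)^{-1/2}$.

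**Adding a layer.** Take an $(h,\varepsilon)$-hard instance with $\varepsilon\ge1/K$, and put $S=16K^6$. Introduce $K'=2KS$ variables $U_{i,s},V_{i,s}$ for $i\in[K]$ and $s\in[S]$.

A uniformly random copy is specified as follows. Choose $s_1,\dots,s_K\in[S]$ independently and uniformly. Set $V_{i,s}=1$ exactly when $s=s_i$. Make $U_{i,s_i}$ live, and set the other $U_{i,s}$ to independent fair bits. Then $v_i=\sum_sU_{i,s}V_{i,s}$, so conditions 1 and 2 of Lemma A.3 hold with $\lambda=2$.

For condition 3, order the $U$-variables by their absolute weights in the gate, breaking ties arbitrarily. Fix a variable with weight $w\ne0$ that has $r\ge1$ heavier variables. It is the second heaviest live variable with probability at most $S^{-1}\min(1,r/S)$. Condition on a choice of the $s_i$ for which this happens.

If the gate is nontrivial, it remains nonconstant for one of the two values of the heaviest live variable. The contribution of the random bits must then lie in one of two fixed intervals of length $(K-1)|w|$. Of these bits, $r-1$ are heavier than our variable. Erdős's inequality bounds the conditional probability by $2K/\sqrt r$.

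Summing over at most $m$ variables, the gate is nontrivial with probability at most

$$\frac{2Km}{S^{3/2}}=\frac{4K^2}{\sqrt S}\cdot\frac m{K'}\le\frac{\varepsilon m}{K'}.$$

The new instance is therefore $(h+1,3\varepsilon)$-hard, and $2K'\le(2K)^7$.

Start from Lemma A.2 with $K_0$ variables and apply this step $h=L-2$ times. We obtain an $(h,\varepsilon)$-hard instance with $d\le(2K_0)^{7^h}$ variables, where

$$1/d\le\varepsilon=\frac{2\cdot3^h}{K_0+1}\le4\cdot3^hd^{-c}.$$

**Allowing arbitrary leaves.** For every $t\in[2d^4]^d$, place a copy of this instance in $\mathbb Z^d$ by setting $x_i=(2v_i-1)3^{t_i}$. The leaves $\sigma(x_i)$ recover the variables, so the labels are computed by a regular unit of depth $L+1$ with $d$ leaves.

Consider any leaf $\sigma(\mathbf w\cdot\mathbf x+w_0)$. Suppose the nonzero numbers among $|w_0|$ and the $|w_i|3^{t_i}$ differ pairwise by factors of at least 3. Then the largest exceeds the sum of the others, and the leaf is a literal or a constant on copy $t$.

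For uniform $t$, each pair violates this condition with probability at most $d^{-4}$. So a given leaf fails with probability at most $d^{-2}$. A unit of depth at most $L$ with $m$ leaves thus has correlation at most

$$m/d^2+\varepsilon(1+m/d)\le2\varepsilon(1+m/d)\le3^Ld^{-c}(1+m/d).\qquad∎$$

## C Anti-concentration for randomly deleted lines

Fix distinct integers $A_1,\dots,A_R$ with $R\ge2$, and let $A=\max_\theta|A_\theta|$. For large $n$, put

$$P=An,\qquad Z=[n]\times[P],\qquad T=\{1-P,\dots,2P\},\qquad t_\theta(p)=p_2-A_\theta p_1.$$

Let $(\theta,t)$ denote the line $t_\theta(p)=t$. Each $p\in Z$ lies on one line of each slope, and $t_\theta(p)\in T$. A line contains at most $n$ points of $Z$, and two lines share at most one point.

Choose independent fair bits $b_\theta(t)$ for $\theta\in[R]$ and $t\in\mathbb Z$. A line is *present* if its bit is 1. "With high probability" refers to these bits as $n\to\infty$, with all other parameters fixed.

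Given a coloring of the lines by a finite alphabet $\Sigma$, the *word at $p$* lists the colors of the $R$ lines through $p$, with a blank for each absent line. A distribution on words is *thinned* if it arises by drawing a word from some distribution on $\Sigma^R$ and then blanking each letter independently with probability $\frac12$.

The next lemma says that colors chosen after the deletions look as if they had been chosen before.

**Lemma C.1.** *Fix $\Sigma$ and $\xi>0$. With high probability, for every coloring, the distribution of the word at a uniform $p\in Z$ is within total variation distance $\xi$ of a thinned distribution.*

*Proof.* Fix a small $\rho>0$ and put $J=\lceil\rho^{-2}\rceil$. Let $H$ be a large integer independent of $n$. For uniform $u\in[H]^R$, replace $p$ by

$$p(u)=p+\sum_{j=1}^Ru_j(2AH)^j(1,A_j).$$

The shift is bounded, so this changes the distribution of $p$ by $o(1)$ in total variation.

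Fix $p$. The number $t_\theta(p(u))$ does not depend on $u_\theta$. It is an injective function of the other coordinates, since $|(u_j-u_j')(A_j-A_\theta)|<2AH$. Thus $b_\theta$ becomes a uniformly random Boolean function on $\Omega_\theta=[H]^{[R]\setminus\{\theta\}}$.

A *cylinder intersection* in $\Omega_\theta$ is a set $\bigcap_{j\ne\theta}E_j$, where membership in $E_j$ does not depend on $u_j$. Let $\|F\|_\square$ be the maximum of $|\mathbb E[F1_E]|$ over these sets $E$. There are at most $2^{(R-1)H^{R-2}}$ of them, while $|\Omega_\theta|=H^{R-1}$. By Hoeffding's inequality and a union bound, for large $H$ we have

$$\|b_\theta-\tfrac12\|_\square\le4^{-J}\rho\quad\text{for all }\theta \tag{3}$$

with probability at least $1-\rho$.

Assume (3) and fix any coloring. For $a\in\Sigma$, let $F_{\theta,a}$ indicate that the line of slope $A_\theta$ through $p(u)$ is present and has color $a$.

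Start with the trivial partition of $\Omega_\theta$, and write a bar for averaging over its parts. Whenever some $\|F_{\theta,a}-\bar F_{\theta,a}\|_\square$ exceeds $\rho$, refine the partition by a set that witnesses this. The quantity $\sum_a\mathbb E\bar F_{\theta,a}^2$, which is at most 1, increases by more than $\rho^2$. The process therefore stops within $J$ steps.

The final partition has at most $2^J$ parts. By inclusion–exclusion, the indicator of each part is a signed sum of at most $2^J$ indicators of cylinder intersections. Hence (3) gives $\mathbb E|\bar b_\theta-\frac12|\le\rho$.

Define a probability vector on $\Sigma$ by $k_{\theta,a}=\bar F_{\theta,a}/\bar b_\theta$, choosing it arbitrarily where $\bar b_\theta=0$. Then

$$\|F_{\theta,a}-\tfrac12k_{\theta,a}\|_\square\le2\rho,\qquad\|(1-b_\theta)-\tfrac12\|_\square\le\rho.$$

The probability of a given word is the average over $u$ of a product of $R$ factors, each of the form $F_{\theta,a}$ or $1-b_\theta$. Replace these one at a time by $\frac12k_{\theta,a}$ or $\frac12$. When replacing factor $\theta$, fix $u_\theta$. Each other factor takes values in $[0,1]$ and omits one coordinate of $\Omega_\theta$, so their product is an average of indicators of cylinder intersections. Each replacement thus changes the probability by at most $2\rho$.

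The resulting distribution is thinned: draw $u$, draw letter $\theta$ from $k_\theta$, and blank the letters independently. Its distance from the actual distribution is at most $R\rho(|\Sigma|+1)^R$.

Finally, average over $p$. Mixtures of thinned distributions are thinned, and (3) does not involve the coloring. The expected distance for the worst coloring is therefore at most $o(1)+\rho+R\rho(|\Sigma|+1)^R$. Since $\rho$ is arbitrary, Markov's inequality completes the proof. ∎

A *weighting* assigns a real weight to each line in $[R]\times T$, with weight zero on absent lines. It also fixes a total order of these lines in which the absolute weights are nondecreasing. Later lines are called *heavier*. Write $w_\theta(p)$ for the weight of $(\theta,t_\theta(p))$, and put $\mu_\theta=\Pr[w_\theta(p)\ne0]$ for uniform $p\in Z$.

**Lemma C.2.** *For every $0<\gamma<1$, there is an integer $r\ge1$, depending only on $\gamma$, with the following property. Fix the slopes and $\kappa>0$. With high probability, for every weighting, every $\ell\in[R]$ and every $e\in\{-1,0,1\}^R$ with $e_\ell=0$, at most a fraction $\gamma(\mu_\ell+\kappa)$ of the points $p\in Z$ satisfy all of these conditions:*

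- *$w_\ell(p)\ne0$;*
- *$|\sum_\theta e_\theta w_\theta(p)|\le|w_\ell(p)|$;*
- *at least $r$ lines through $p$ with $e_\theta\ne0$ are heavier than $(\ell,t_\ell(p))$.*

*Proof.* Put $k=\lceil10/\gamma\rceil$ and $\rho=\gamma/(40k^2)$. Choose $r$ so that $2k\cos(\pi\rho/2)^{r/2}\le1$. Let $E$ be the set of points satisfying the three conditions. We will encode the weights by finitely many colors.

*Scales.* Split the ordered lines into $Q$ consecutive classes, each of size at most $6PR/Q$. The fraction of points lying on two lines of the same class is at most

$$\frac{Q(6PR/Q)^2}{nP}=\frac{36AR^2}Q.$$

Choose $Q$, independently of $n$, so that this is at most $\gamma\kappa/3$. Discard those points.

Let $\tau_q$ be the largest absolute weight in class $q$, or 1 if all weights in that class vanish. Consider a remaining $p\in E$, and let $q$ be the class of $(\ell,t_\ell(p))$. Then $|\sum_\theta e_\theta w_\theta(p)|\le\tau_q$, and at least $r$ terms of this sum have magnitude at least $\tau_q$.

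*Reduction modulo 1.* Let $\|x\|$ denote the distance from $x$ to the nearest integer. Call $x$ *$\rho$-generic* if $\|jx\|\ge\rho$ for all $j\in[k]$.

Draw $\nu$ uniformly from $[0,1/(4k)]$. If $|w|\ge\tau_q$, then $j\nu w/\tau_q$ is uniform on an interval of length at least $1/(4k)$. It is within $\rho$ of an integer with probability at most $2\rho(1+4k)\le10k\rho$. So $\nu w/\tau_q$ fails to be $\rho$-generic with probability at most $10k^2\rho=\gamma/4$.

By Markov's inequality, for each remaining $p\in E$, fewer than $r/2$ of its large terms are generic with probability at most $\gamma/2$. Fix $\nu$ so that such points form at most a fraction $\gamma\mu_\ell/2$ of $Z$, and discard them too.

*Colors.* Fix an integer $D\ge\max(4kR,2k/\rho)$. Color a line of weight $w$ by its class, by whether $w=0$, and by the $Q$ numbers $\nu w/\tau_q\bmod1$ rounded to multiples of $1/D$. This alphabet does not depend on $n$ or on the weighting.

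Write $x_{\theta,q}$ for the rounded numbers in letter $\theta$. The word at each remaining $p\in E$ has three properties:

- Letter $\ell$ is not blank and records a nonzero weight. Call its class $q$.
- At least $r/2$ nonblank letters with $e_\theta\ne0$ have $(\rho/2)$-generic $x_{\theta,q}$.
- The sum $Y=\sum e_\theta x_{\theta,q}$ over the nonblank letters satisfies $\|Y\|\le1/(2k)$.

*The thinned distribution.* We bound the probability of these properties under a thinned distribution. Condition on the word before blanking and on whether letter $\ell$ is blanked. We may assume that the first property holds and that the word has at least $r/2$ generic letters with $e_\theta\ne0$, since otherwise the probability is zero. For $1\le|j|\le k$,

$$|\mathbb E\exp(2\pi\mathrm ijY)|=\prod_{\theta:\,e_\theta\ne0}|\cos(\pi jx_{\theta,q})|\le\frac1{2k}.$$

The Fejér kernel

$$\Phi(x)=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\exp(2\pi\mathrm ijx)=\frac{\sin^2(\pi kx)}{k\sin^2(\pi x)}$$

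therefore satisfies $\mathbb E\Phi(Y)\le2$. It is nonnegative, and it is at least $4k/\pi^2$ when $\|x\|\le1/(2k)$. So the conditional probability is at most $\pi^2/(2k)\le\gamma/2$.

Apply Lemma C.1 with $\xi=\gamma\kappa/3$. Under the resulting thinned distribution, the first property has probability at most $\mu_\ell+\xi$. Adding back the discarded points gives

$$\Pr[E]\le\xi+\tfrac\gamma2\mu_\ell+\tfrac\gamma2(\mu_\ell+\xi)+\xi\le\gamma(\mu_\ell+\kappa).\qquad∎$$

## D Adding a layer in the plane

**Proposition D.1.** *If there is a planar $(h,\varepsilon)$-hard instance with $K\ge2$ variables and $\varepsilon\le1$, then there is a planar $(h+1,37\varepsilon)$-hard instance.*

*Proof.* Let the given instance have point set $X$ and lines with distinct slopes $a_1,\dots,a_K$. Set

$$\zeta=\frac{\varepsilon}{96K4^K},\qquad\gamma=\frac{\zeta^2}{8\cdot4^K}.$$

Take $r=r(\gamma)$ from Lemma C.2, and put

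$$M=\lceil4r/\zeta\rceil,\qquad S=M^{K-1},\qquad R=2KS.$$

**Step 1: a pattern of copies.** For generic positive $\lambda_1,\dots,\lambda_K$, let

$$\Gamma=\Big\{\sum_ik_i\lambda_i(1,a_i):k\in[M]^K\Big\}.$$

The line of slope $a_i$ through such a point has intercept $\sum_{j\ne i}k_j\lambda_j(a_j-a_i)$. By genericity, this intercept determines all $k_j$ with $j\ne i$. Hence $S$ lines of slope $a_i$ cover $\Gamma$, and each contains exactly $M$ of its points.

Above each of these $KS$ lines, place a parallel *companion*, so close that no point of $\Gamma$ lies on it or strictly between the two. For small $\delta>0$, place the copy $u+\delta X$ at each $u\in\Gamma$.

Call the images of the original lines under the maps $x\mapsto u+\delta x$ the *main lines*. Points of $\Gamma$ on a common line of slope $a_i$ give the same $i$th main line. So there are $KS$ main lines, each with a companion. The $K$ main lines coming from $u$ are *live* at $u$. For small $\delta$, the following hold.

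- **(P1)** On each copy, the live lines reproduce $v_1,\dots,v_K$. Every other line has the whole copy on one side.
- **(P2)** A point of a copy is above a main line and below its companion exactly when that main line is live there and its variable equals 1.
- **(P3)** Order the $M$ copies at which a given main line is live from left to right. Each other live line of one of these copies separates the earlier copies from the later ones. Different copies give different such lines.

These properties depend only on which sides of the lines the finitely many points lie. We may therefore perturb the $R$ lines to have distinct rational slopes, and then stretch the vertical axis. The lines become $x_2=A_\theta x_1+B_\theta$ for $\theta\in[R]$, with distinct integers $A_\theta$.

**Step 2: repetition and deletion.** Use the setting of Appendix C with these slopes. At each $p\in Z$, place the image of the pattern under $x\mapsto p+\eta x$, and call it *window $p$*. Choose $\eta>0$ so that $|\eta B_\theta|<\frac14$ and $\eta|x_2-A_\theta x_1|<\frac14$ for all $\theta$ and all pattern points $x$.

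For each $(\theta,t)\in[R]\times T$, introduce two lines of slope $A_\theta$:

- A *guard*, with intercept $t+\frac12$ if $\theta$ is a main line and $t-\frac12$ if it is a companion.
- An *inner line*, with intercept $t+\eta B_\theta$ if $(\theta,t)$ is present. Otherwise the inner line coincides with its guard.

These lines define $K'=6RP=12KSP$ variables. In window $p$, the present inner lines $(\theta,t_\theta(p))$ reproduce the corresponding pattern lines. All other variables are constant on the entire window.

A copy in a window is *complete* if its $K$ live lines and their companions are present. The new instance is the union of the complete copies, with the old labels. We now verify the three conditions of Lemma A.3.

**Step 3: the deeper formula.** Let $U_\theta$ be the sum over $t$ of the indicators of the strips between the inner line $(\theta,t)$ and its guard. It takes values in $\{0,1\}$ and is a linear combination of $6P$ variables. Write $\theta'$ for the companion of $\theta$. By (P2), on each complete copy,

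$$v_i=\sum_\theta U_\theta U_{\theta'},$$

where the sum is over the $S$ main lines that come from line $i$. Each product is the rescaled gate $\sigma(U_\theta+U_{\theta'}-\frac32)$, which has $12P$ leaves. This proves condition 1.

**Step 4: live variables.** By Lemma C.1 with a one-letter alphabet, with high probability the number of complete copies is

$$(4^{-K}+o(1))\,nPM^K. \tag{4}$$

Fix a present main line $(\theta,t)$ and one of the $M$ pattern copies at which $\theta$ is live. The line serves at most $n$ windows. In each of them, completeness requires $2K-1$ further bits to equal 1. Different windows on the line use different bits, because the slopes are distinct.

Apply Hoeffding's inequality and a union bound over the $O(n)$ choices. With high probability, every line is live in at most $(2\cdot4^{-K}+o(1))nM$ complete copies. By (4), this is at most a fraction $3/(SP)=36K/K'$ of them for large $n$. Condition 2 holds with $\lambda=36$.

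Fix a large $n$ and bits for which these estimates hold, together with Lemma C.2 for $\kappa=\zeta/(ARS)$.

**Step 5: bottom gates.** Consider a bottom gate with at most $m$ nonzero weights. Its weights on the present inner lines define a weighting, with ties broken arbitrarily. We claim that

$$\text{the gate is nontrivial on at most }4\zeta Mmn\text{ complete copies.} \tag{5}$$

Suppose first that $m<R\kappa P$. A nontrivial copy requires two lines of nonzero weight through its lattice point $p$, and two lines determine at most one such point. The number of nontrivial copies is thus at most $m^2M^K\le\zeta Mmn$.

Now suppose $m\ge R\kappa P$. For each nontrivial copy, choose two live variables on which the gate depends, and charge the copy to the lighter one. Let $c_\ell(p)$ be the number of copies in window $p$ charged to the main line $\ell$. This number is zero if $w_\ell(p)=0$.

Order these copies as in (P3). Let $\Pi_\ell(p)$ count the pairs of them that have at least $r$ others in between. If $c_\ell>\zeta M\ge4r$, then $\Pi_\ell=\binom{c_\ell-r}2\ge c_\ell^2/8$. In all cases, therefore,

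$$c_\ell(p)\le\zeta M\,\mathbf 1\{w_\ell(p)\ne0\}+\frac{8\Pi_\ell(p)}{\zeta M}. \tag{6}$$

Take a pair counted by $\Pi_\ell(p)$. On each of its two copies, some assignment of the live variables makes the gate sensitive to $\ell$. Extend these assignments by the fixed sides of the other pattern lines, obtaining $v,v'\in\{0,1\}^R$. Put $e_\theta=v_\theta-v'_\theta$ for $\theta\ne\ell$, and $e_\ell=0$.

For both assignments, the input to the gate without the term of $\ell$ lies between $0$ and $-w_\ell(p)$. Subtracting cancels everything that is constant on the window, and gives

$$\Big|\sum_\theta e_\theta w_\theta(p)\Big|\le|w_\ell(p)|.$$

Each charged copy between the two has a live line heavier than $\ell$. By (P3), these lines are distinct and have $e_\theta\ne0$. Thus $p$ satisfies the three conditions of Lemma C.2.

The vector $e$ is determined by two pattern copies and two assignments. There are at most $M^24^K$ such choices, and they do not depend on $p$. Hence $\mathbb E_p\Pi_\ell\le M^24^K\gamma(\mu_\ell+\kappa)$, and (6) yields

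$$\mathbb E_pc_\ell\le2\zeta M(\mu_\ell+\kappa).$$

Each line serves at most $n$ windows, so $\sum_\ell\mu_\ell\le m/P$. The number of nontrivial copies is therefore at most

$$nP\cdot2\zeta M(m/P+R\kappa)\le4\zeta Mmn.$$

This proves (5). By (4), there are at least $\frac124^{-K}nPM^K$ complete copies. The fraction on which the gate is nontrivial is thus at most

$$\frac{8\cdot4^K\zeta m}{SP}=\frac{\varepsilon m}{K'}.$$

Condition 3 holds, and Lemma A.3 completes the proof. ∎

## E Proofs of the planar results

### E.1 Allowing arbitrary half-planes as leaves

**Proposition E.1.** *Suppose there is a planar $(h,\varepsilon)$-hard instance with $K\ge2$ variables. Then the conclusion of Theorem 3.1 holds for $L=h+2$, with $3\varepsilon$ in place of $\varepsilon$.*

*Proof.* Write the lines as $x_2=a_ix_1+c_i$, with distinct $a_i$. Choose an integer $k\ge1$ with $k+1\ge4K/\varepsilon$, and put $J=Kk+1$.

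A *template* is a string of length $J$ that contains each symbol of $[K]$ exactly $k$ times and has one wildcard. Let $W$ be the number of templates. For a template $\omega$, let $s(\omega)$ be the position of its wildcard. Replacing the wildcard by $i$ gives its *completion* $\omega[i]$, of *type* $i$.

Each completion has $k+1$ templates, and these have distinct wildcard positions. There are $W/(k+1)$ completions of each type. Two distinct templates share at most one completion.

**Centers.** For generic real numbers $\lambda_{i,s}$, define

$$p_\delta(\omega)=\sum_{s\ne s(\omega)}\big(\lambda_{\omega_s,s}(1,a_{\omega_s})+\delta^s(0,c_{\omega_s})\big).$$

For a completion $\psi$, define $p_\delta(\psi)$ by the same sum over all positions. If $\psi$ has type $i$, let $\ell_\psi$ be the line of slope $a_i$ through $p_\delta(\psi)$. At $\delta=0$, the centers $p_0(\omega)$ have distinct first coordinates, and $\ell_\psi$ contains the centers of all templates of $\psi$.

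We claim that three distinct centers at $\delta=0$ are collinear only if their templates share a completion. Write the differences from the first center as $\sum_iF_i(1,a_i)$ and $\sum_iG_i(1,a_i)$. Here $F_i$ and $G_i$ are linear forms in $\lambda_{i,1},\dots,\lambda_{i,J}$. The determinant of the two differences is

$$\sum_{i<j}(a_j-a_i)(F_iG_j-F_jG_i).$$

By genericity, it vanishes only if $F_iG_j=F_jG_i$ identically for all $i,j$.

Suppose two indices have $(F_i,G_i)\ne(0,0)$. Their forms use disjoint variables, so the common ratio $G_i/F_i$ is a constant. The three zero-one arrays $(\mathbf 1\{\omega_s=i\})_{i,s}$ would then be collinear, which is impossible for distinct vertices of a cube.

So only one index $i$ is involved. The three templates then place every symbol other than $i$ in the same positions, and they share their completion of type $i$. This proves the claim. In particular, at $\delta=0$ the line $\ell_\psi$ contains no centers other than those of its own templates.

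**The data and the deep unit.** For small $\delta>0$, place the copy

$$p_\delta(\omega)+\delta^{s(\omega)}X$$

for each template $\omega$. Allow each point to move by at most $\delta^{J+1}$. In this copy, the image of line $i$ is $\ell_{\omega[i]}$. The points keep their sides of that line, and their vertical distances from it are $\Theta(\delta^{s(\omega)})$. All implied constants are independent of $\delta$.

Above each $\ell_\psi$, put a parallel guard at a small fixed distance. For small $\delta$, the indicator of the strip between them equals $v_i$ on the copies of the templates of $\psi$, where $i$ is the type of $\psi$. It is zero on all other copies.

Summing these strips over the completions of type $i$ recovers $v_i$ on every copy. Absorb these sums into the bottom gates of the old formula. This gives a regular unit $f$ of depth $h+3$ that computes the labels, with

$$K^*=\frac{2KW}{k+1}$$

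leaves.

**An arbitrary leaf.** Let $\varphi$ be any affine function. It *cuts* a copy if $\sigma(\varphi)$ is nonconstant there. We claim that for small $\delta$, every $\varphi$ cuts at most $k+1$ copies, and $\sigma(\varphi)$ is a literal on all but at most two of them.

This is clear if $\varphi$ cuts at most two copies. Otherwise, note that its zero line meets the convex hull of every cut copy. For small $\delta$, any three cut copies must therefore have collinear centers at $\delta=0$. So all cut copies share one completion $\psi$, and there are at most $k+1$ of them.

Write

$$\varphi(x)=w\,\mathrm{ht}(x)+\Delta(x_1),$$

where $\mathrm{ht}$ is the signed vertical height above $\ell_\psi$ and $\Delta$ is affine. Consider a cut copy other than the two smallest, and let $s$ be its wildcard position.

The function $\varphi$ has a zero in the convex hull of each of the two smallest cut copies. At these zeros, $|\Delta|=O(|w|\delta^{s+1})$. Their first coordinates differ by at least a positive constant, so the same bound holds on all the data. In particular $w\ne0$, since otherwise $\varphi$ would vanish identically.

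On the copy under consideration, $|w\,\mathrm{ht}|=\Theta(|w|\delta^s)$ dominates $|\Delta|$. Hence $\sigma(\varphi)=\sigma(w\,\mathrm{ht})$ is a literal there, which proves the claim.

**Correlation.** Take a unit of depth at most $h+2$ with $m$ leaves. On all but $2m$ copies, it restricts to a formula of height at most $h$. The cost of that formula is the number of leaves that cut the copy. This number averages at most $m(k+1)/W=2Km/K^*$. The correlation is therefore at most

$$\frac{2m}W+\varepsilon\Big(1+\frac{2m}{K^*}\Big)\le3\varepsilon\Big(1+\frac m{K^*}\Big),$$

where we used $2/W=4K/((k+1)K^*)\le\varepsilon/K^*$. Finally, rescale the data into the unit square. ∎

### E.2 Proofs of results in Sections 3 and 4

*Proof of Theorem 3.1.* We may assume $\varepsilon\le1$. Start from Lemma A.2 with an odd $K_0$ such that

$$3\cdot37^{L-2}\cdot\frac2{K_0+1}\le\varepsilon.$$

Apply Proposition D.1 a total of $L-2$ times, and then apply Proposition E.1. ∎

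*Proof of Corollary 3.2.* Apply Theorem 3.1 with $\varepsilon=1/(C(1+C))$. Decrease $\eta$ so that the $\eta$-neighborhoods of its points are disjoint, and select one sample from each neighborhood. On this subsample, every unit of $F$ has correlation at most $1/C$ by (2). Averaging $fF\ge1$ over the subsample gives $1\le\|\mathbf z\|_1/C$. ∎

*Proof of Theorem 4.1.* Apply Theorem 3.1 with $\varepsilon=\delta/(1+C)$, and use the shape of $f$.

The deeper dictionary contains $\mathbf y$, so $\beta_c=N$. For $\beta<N$, give this feature the coefficient $1-\beta/N$. The residual $(\beta/N)\mathbf y$ has inner product at most $\beta$ in absolute value with every feature, with equality for $\mathbf y$. These are the optimality conditions for (1). For $\beta\ge N$, they hold at $\mathbf z=0$. The fit is unique by strict convexity of the squared loss.

For the shallower dictionary, (2) gives $\beta_c\le\delta N$. Hence

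$$\|\mathbf A\mathbf z-\mathbf y\|_2^2\ge N-2\delta N\|\mathbf z\|_1+\|\mathbf A\mathbf z\|_2^2.$$

This proves the error bound. It also shows that for $\beta\ge\delta N$, every minimizer has $\mathbf A\mathbf z=0$. The penalty then forces $\mathbf z=0$. ∎
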